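\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{The cost of leaving the paramagnetic solution\\ in $K=2$ MacKay--Neal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of decoding random regular MacKay--Neal codes with two message bits per check. These codes underlie the Ising cryptosystem of Saad, Kabashima and Murayama, who put the cost at $O(N\log N)$ for $N$ message bits. Let each message bit enter $C$ checks, let each check contain $L$ noise bits, and let $p$ be the flip rate. We find a threshold at $(C-1)(1-2p)^{4L}=1$. On its low-noise side, and below the spinodal point, $O(N)$ real operations recover any fixed fraction $1-\varepsilon$ of the message, up to a global sign. On its high-noise side, belief propagation started from nearly unbiased random messages of size at most $N^{-1/2}$ needs $\Omega(N\log N)$ updates to leave the paramagnetic solution. This holds for every update schedule that is independent of the received word, even one optimised for the code. Below the spinodal point our decoder attains this order. For $L=2$ and $C\ge17$ we prove that the new threshold lies strictly below the spinodal point.
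\end{abstract}

The usefulness of an error-correcting code depends on the noise it tolerates and on the work needed to decode it. The same two quantities govern a cryptosystem whose private key is a decoder. Codes built from sparse matrices~\cite{Gallager,MacKay} do well on both counts, because one sweep of Belief Propagation (BP) takes linear time. The total cost then depends on how many sweeps are needed, and on whether full sweeps are needed at all.

Saad, Kabashima and Murayama~\cite{SKM,KMS} examined the MacKay--Neal (MN) family as an Ising system. Their prediction that it reaches capacity has recently been proved for certain fixed degrees~\cite{Kasai}. For their cryptosystem they chose codes with $K=2$ message bits per check, where BP finds the plaintext from an almost random start at all flip rates below a spinodal point $p_s$. They quote $O(N\log N)$ operations for decryption. The logarithm has a natural cause. A message and its mirror image are indistinguishable, so the decoder must break a global symmetry. A random guess has overlap of order $N^{-1/2}$, and each sweep multiplies the overlap by a constant. Here we ask whether the logarithm can be avoided.

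The same symmetry arises in community detection on sparse graphs. Linearised BP~\cite{Krzakala} and its relatives succeed there down to the Kesten--Stigum bound~\cite{KS,Massoulie,MNS,BLM}, also when the data are noisy edge signs~\cite{Saade}. The proven running time was reduced from $O(N\log^2N)$~\cite{MNS} to $O(N\log N)$ by Abbe and Sandon~\cite{AS2}, and we know of no published bound below this for such symmetric problems at bounded average degree.

We use several ideas from earlier work. Comparing the neighbourhoods of two vertices goes back to the $O(N^{1+\epsilon})$ algorithm of~\cite{AS1}, one of whose sufficient conditions is our fourth-power condition with $4$ in place of $1$. Fresh randomness at each step of a power iteration is used in~\cite{FPV}, and our rounding rule is that of~\cite{AS2}. Small subgraphs of near-Ramanujan graphs are known to carry few non-backtracking walks~\cite{Kahale,HMMP}, and Lemma~\ref{green} adapts this fact to a sequence of subgraphs. What is new here is a decoder of linear total cost, and a superlinear lower bound for BP that begins at the same flip rate. The lower bound concerns the nonlinear iteration on the actual graph, at any depth and with the noise held fixed. It makes no tree assumption.

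\medskip
We consider the following scenario. Fix $C\ge3$, $L\ge1$ and $0<p<1/2$, and let $M=CN/2$. The key consists of two independent binary matrices. The first, $A$, is uniform among $M\times N$ matrices with distinct rows, two ones per row and $C$ per column. The second, $B$, is uniform among $M\times M$ matrices with $L$ ones per row and column. The rows, or checks, are thus the edges of a random $C$-regular graph $\Gamma$ on the $N$ message bits. The Tanner graph joins each check to its two message bits and its $L$ noise bits.

Let $\xi\in\{\pm1\}^N$ be the message, and let the noise bits $\zeta_l$ equal $-1$ independently with probability $p$. After multiplying the received word by $B$, the receiver holds
\begin{equation}\label{data}
\cJ_\mu=\xi_i\xi_j\,\eta_\mu,\qquad \eta_\mu=\prod_{l\in\mu}\zeta_l,
\end{equation}
for every check $\mu=\{i,j\}$. We take (\ref{data}) as the decoding problem, so the invertibility of $B$, which is needed only for encoding, plays no part. An estimate $\hat\xi$ is judged by $|m|$, where $m=N^{-1}\sum_i\xi_i\hat\xi_i$. Real arithmetic, random draws and array accesses have unit cost. We put
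\[
d=C-1,\qquad t=1-2p,\qquad\theta=t^L,\qquad\kappa=d\theta^2 .
\]
Constants may depend on $C,L,p$, and ``whp'' means with probability tending to one as $N\to\infty$.

BP passes magnetisations from checks to message bits ($x$) and to noise bits ($y$). With $u\oplus v=(u+v)/(1+uv)$, its rules are
\begin{equation}\label{bp}
\begin{gathered}
x_{\mu\to i}=\cJ_\mu\,\hat x_{j\to\mu}\prod_{l\in\mu}\hat y_{l\to\mu},\qquad
y_{\mu\to l}=\cJ_\mu\,\hat x_{i\to\mu}\,\hat x_{j\to\mu}\prod_{l'\in\mu\setminus l}\hat y_{l'\to\mu},\\
\hat x_{j\to\mu}=\bigoplus_{\mu'\ne\mu}x_{\mu'\to j},\qquad
\hat y_{l\to\mu}=t\oplus\bigoplus_{\mu'\ne\mu}y_{\mu'\to l}.
\end{gathered}
\end{equation}
We index $x_{\mu\to i}$ by the directed edge from $j$ to $i$, and call $i$ its head. The paramagnetic solution is $x=y=0$.

On the infinite tree, start with $y=0$ and with independent messages $x=\pm q$, each agreeing with its head bit with probability $(1+q)/2$. Let $m_\tau(q)$ be the expected overlap of the decisions $\operatorname{sign}\bigoplus_\mu x_{\mu\to i}$ after $\tau$ parallel sweeps, with ties broken at random. We define the spinodal point $p_s$ as the largest number such that every $p<p_s$ has $\kappa>1$ and $\lim_\tau m_\tau(q)=1$ for all $q\in(0,1)$. This formalises convergence from an arbitrarily slight bias.

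To allow for arbitrary schedules, define a \emph{BP circuit} as a sequence of gates, each labelled by an $x$-message or a $y$-message.
\begin{itemize}
\item An input gate $g$ has an $x$-label and value $bs_g$, where $0<b\le N^{-1/2}$. Given $\xi$, the $s_g\in[-1,1]$ are independent of each other and of the noise, and $|\E s_g|\le N^{-1/2}$.
\item Every other gate applies (\ref{bp}). Each of its arguments is either $0$ or the value of an earlier gate with the appropriate label.
\end{itemize}
The wiring may depend in any way on the key and on independent coins, but not on the received word or on the $s_g$. Parallel, serial and partial schedules are all included, with arbitrary delays and resets. The scale $N^{-1/2}$ is that of the overlap of a random guess.

A decoder is \emph{BP-started} if it evaluates a BP circuit at least until some gate has exceeded $N^{1/4}b$ in absolute value, and fails if none does. After that it may do anything. In particular, a BP circuit can reach the ferromagnetic solution only by passing this point.

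\begin{theorem}\label{upper}
Suppose $d\theta^2>1$. There is $q\in(0,1)$ such that, for every fixed $\tau$, a BP-started decoder with unbiased inputs achieves $|m|\to m_\tau(q)$ in probability. It uses $O(N\log N)$ operations. If $d\theta^4>1$, it uses $O(N)$ operations whp. The constants depend on $\tau$, and no preprocessing of the key is needed.
\end{theorem}

\begin{theorem}\label{lower}
Suppose $d\theta^4<1$. There is $c>0$ such that whp the key has the following property. For every message and every BP circuit with at most $cN\ln N$ gates, the probability over the noise and the inputs that some gate exceeds $N^{1/4}b$ in absolute value is $o(1)$, uniformly in the message and the circuit.
\end{theorem}

The two conditions meet at
\[
p_*=\tfrac12\bigl(1-(C-1)^{-1/(4L)}\bigr).
\]
Fix $p<p_s$ and $\varepsilon\in(0,1)$. By the two theorems, \emph{the least cost of a BP-started decoder that reaches $|m|\ge1-\varepsilon$ whp is $\Theta(N)$ if $p<p_*$, and $\Theta(N\log N)$ if $p>p_*$}. Both cases occur in the family $K=L=2$ used in~\cite{SKM}.

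\begin{theorem}\label{inside}
If $L=2$ and $C\ge17$, then $p_*<p_s$.
\end{theorem}

A rough count explains the fourth power. Passing messages along all walks of length $\ell$ between two random sets of density $\delta$ multiplies their mean by $\delta\kappa^\ell$. Exploring from both ends finds these walks at cost $\delta d^{\ell/2}N$. A large gain can be had for much less than the price of a sweep exactly when $\kappa>\sqrt d$.

In the proofs we multiply each $x$-message by its head bit. This sets $\xi=\one$ and $\cJ=\eta$. All walks are non-backtracking walks in $\Gamma$, and a path is a walk with no repeated vertex. Norms without a subscript are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

\bigskip
We first construct the decoder of Theorem~\ref{upper}. It breaks the symmetry on very sparse sets of edges, and then spreads the result through sets of growing density. Fix $\omega\in(1,\kappa)$, with $\omega>\sqrt d$ if $d\theta^4>1$, and put
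\[
h=\lceil(\ln N)^{1/4}\rceil,\quad \delta=\omega^{-h},\quad \lambda=(\kappa/\omega)^h,\quad
k=\Bigl\lceil\frac{3\ln N}{2\ln\lambda}\Bigr\rceil,\quad n=\delta CN,\quad b=N^{-3}.
\]
Both $\lambda$ and $1/\delta$ are $N^{o(1)}$ and exceed every power of $\ln N$. Also $k=O(h^{-1}\ln N)$ and $\lambda^k=N^{3/2+o(1)}$.

Each check independently receives a colour in $\{0,\dots,k\}$ and an orientation, each of the $2(k+1)$ possibilities having probability $\delta$. Otherwise it stays uncoloured. Let $E_j$ be the set of directed edges of colour $j$. For $0\le\ell<h$, let $F_\ell$ contain each directed edge independently with probability $\omega^{-\ell}$, and put $F_h=E_k$. Thus $F_0$ contains all directed edges.

A \emph{relay} of length $\ell$ from $E$ to $E'$ starts with given $x$-messages on $E$ and zeros elsewhere. It performs $\ell$ parallel updates of the $x$-messages with $y=0$, erases the messages on coloured checks between updates, and keeps the result only on $E'$. The decoder has four stages.
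\begin{enumerate}
\item[1)] Draw independent uniform values in $[-b,b]$ on $E_0$. For $j=0,\dots,k-1$, run a relay of length $h$ from $E_j$ to $E_{j+1}$.
\item[2)] For $\ell=h,\dots,1$, run a relay of length $\ell$ from $F_\ell$ to $F_{\ell-1}$, and erase the messages on coloured checks. Call the final vector $x^*$ and its root mean square $r^*$.
\item[3)] Replace each $x^*_e$ independently by $\pm q$, with probabilities $\frac12(1\pm\psi(x^*_e/r^*))$. Here $\psi(u)$ is $u/u_0$ clipped to $[-1,1]$. The constants $u_0$ and $q$ are chosen below.
\item[4)] Perform $\tau$ full sweeps of BP and output the decisions.
\end{enumerate}
The first two stages form a BP circuit.

At update $s\le\ell/2$ of a relay, only edges reached from $E$ in $s$ steps can be nonzero. At update $s>\ell/2$, only edges that reach $E'$ in $\ell-s$ steps matter. Finding and updating these edges costs $O((|E|+|E'|)d^{\ell/2})$. The sets $F_\ell$ can be drawn, using geometric gaps, in time proportional to their sizes, and whp all our sets have at most twice their expected sizes. For $\omega>\sqrt d$ the total cost is therefore
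\[
O(N)\Bigl(1+\tau+k(\sqrt d/\omega)^h+\sum_{\ell\ge1}(\sqrt d/\omega)^\ell\Bigr)=O(N).
\]
For any $\omega$, updating all edges at every step costs $O(N(kh+h^2+\tau))=O(N\log N)$.

We analyse the decoder in the configuration model, where $A$ and $B$ come from uniform matchings between the sockets of checks and the sockets of bits. Our ensemble is this model conditioned on an event of probability bounded away from zero, so whp statements carry over. A directed edge is identified with the check socket at its head.

\begin{lemma}\label{local}
Consider a function, bounded by $N^{o(1)}$, of the neighbourhood of radius $o(\ln N)$ of a directed edge or message bit in the Tanner graph, including the noise and the decoder's independent marks. With probability $1-N^{-1/3+o(1)}$, its average over all roots is within $N^{-1/3}$ of its expectation on the infinite tree.
\end{lemma}

\begin{proof}
Two independent uniform roots have disjoint tree neighbourhoods with probability $1-N^{-1+o(1)}$. The mean square deviation of the average from the tree expectation is therefore $N^{-1+o(1)}$. Apply Markov's inequality.
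\end{proof}

On the tree the $\eta_\mu$ along edges of $\Gamma$ are independent with mean $\theta$. We also need two elementary estimates. With $y=0$, an update is $\theta\eta_\mu$ times the sum of its $d$ arguments, up to a cubic error. By induction, relays of total length $\ell=o(\ln N)$, applied to a vector $x$ with $\|x\|\le N^{-1/2}$, differ from their linearisation by a vector of norm at most
\begin{equation}\label{cubic}
e^{O(\ell)}\|x\|^3 .
\end{equation}
Next, let $x$ have mean $a$ and root mean square $r$, and let $\pi$ permute its coordinates uniformly. The covariance matrix of $\pi x$ has norm at most $2r^2$. Hence, for every matrix $Q$,
\begin{equation}\label{perm}
\E\|Q(\pi x-a\one)\|^2\le2r^2\|Q\|_F^2 .
\end{equation}

The graph itself supplies such permutations. Let $\cF$ record $B$, the noise, all sets $E_j$ and $F_\ell$, and the matching for $A$ outside $\bigcup_jE_j$. Let it also record, for each $j$, the \emph{set} of message-bit sockets matched to $E_j$. Given $\cF$, the bijections $\pi_j$ from $E_j$ to these sets are independent and uniform.

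Because coloured checks are erased, a relay out of $E_j$ crosses none of these unrevealed connections after its start. It is thus an $\cF$-measurable function of $\pi_jx^j$, where $x^j$ is the vector on $E_j$. In the same way, stage 2 is an $\cF$-measurable function of $\pi_kx^k$. It follows that $x^j$ is independent of $\pi_j$ given $\cF$. Let $a_j$ and $r_j$ be the mean and root mean square of $x^j$.

\begin{lemma}\label{align}
Whp $r_k=O(|a_k|)$, $\;|a_k|\ge bN^{1-o(1)}$ and $\|x^k\|\le N^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Let $Q_j$ be the linearisation of relay $j$, acting on $\pi_jx^j$. Up to the order of its columns, its entries are sums of $\theta^h\eta_{e_1}\cdots\eta_{e_h}$ over walks $e_0,\dots,e_h$ from $E_j$ to $E_{j+1}$ with uncoloured interior. We claim that whp, for all $j$, we have $|E_j|=(1+o(1))n$ and
\begin{equation}\label{stats}
\one^TQ_j\one=(1+o(1))n\lambda,\qquad \|Q_j\|_F^2=O(n\lambda),\qquad
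\|Q_j\one\|^2+\|Q_j^T\one\|^2=O(n\lambda^2).
\end{equation}
By Lemma~\ref{local} and a union bound over $j$, it suffices to compute on the tree.

Fix one end of the walks. There are $d^h$ of them, and each qualifies with probability $\delta(1-O(hk\delta))$. Its weight has mean $\theta^{2h}$ and square $\theta^{2h}$. This gives the first two estimates. For the third, there are at most $d^{2h-s}$ pairs of walks that separate after $s<h$ steps. The product of their weights has mean at most $\theta^{2h}\theta^{2(h-s-1)}$, so they contribute at most $\theta^{-2}\lambda^2\kappa^{-s}$. Identical pairs contribute at most $\lambda$. Summing over $s$ proves (\ref{stats}).

Now apply (\ref{perm}) to $\one^TQ_j$ and to $Q_j$. By Markov's inequality, with failure probability $O(\ln^{-2}N)$ for each $j$,
\begin{equation}\label{rec}
\begin{aligned}
|a_{j+1}-(1+o(1))\lambda a_j|&\le\lambda r_jn^{-1/2}\ln N,\\
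r_{j+1}&\le O(\lambda|a_j|)+\sqrt\lambda\,r_j\ln N .
\end{aligned}
\end{equation}
The nonlinear errors are absorbed here by induction. Indeed, the second inequality at earlier steps gives $r_j\le b\,(O(\lambda))^j$, so $\|x^j\|\le N^{-1+o(1)}$. The error (\ref{cubic}) then changes $a_{j+1}$ and $r_{j+1}$ by at most $N^{-2+o(1)}r_j$.

The first relay needs a separate argument. Given $\cF$ and $\pi_0$, the linear part of $a_1$ is a linear combination of independent uniform variables. By (\ref{stats}) and the Cauchy--Schwarz inequality, its standard deviation $\sigma$ is at least $b\lambda/(2\sqrt n)$. Its density is log-concave, and hence is $O(1/\sigma)$. The inputs are centred, so $\E\|Q_0\pi_0x^0\|^2\le b^2\|Q_0\|_F^2$. Thus whp
\[
|a_1|\ge\frac{b\lambda}{\sqrt n\ln N},\qquad r_1\le b\sqrt\lambda\ln N,\qquad
\frac{r_1}{|a_1|}\le\sqrt{n/\lambda}\,\ln^2N .
\]
Whenever $r_j/|a_j|$ satisfies this last bound, (\ref{rec}) gives
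\[
a_{j+1}=(1+o(1))\lambda a_j,\qquad
\frac{r_{j+1}}{|a_{j+1}|}\le O(1)+\frac{2\ln N}{\sqrt\lambda}\,\frac{r_j}{|a_j|},
\]
so the bound persists. Iterating gives $r_k/|a_k|\le O(1)+N^{1/2-3/4+o(1)}$ and $|a_k|\ge bN^{3/2-1/2-o(1)}$.
\end{proof}

In particular some message exceeds $N^{1/4}b$ during stage 1, so the decoder is BP-started.

To describe stage 2, let $\Delta_\ell=\ell(\ell+1)/2$ and $\Delta=\Delta_h=O(\sqrt{\ln N})$. Call a walk $e_{-\Delta},\dots,e_0$ \emph{admissible} if $e_{-\Delta_\ell}\in F_\ell$ for $1\le\ell\le h$. On the tree this has probability $\omega^{-\Delta}$. Put $\Lambda=(\kappa/\omega)^\Delta$ and
\[
X_h(e_0)=\Lambda^{-1}\sum_{\text{admissible}}\theta^\Delta\,\eta_{e_{-\Delta+1}}\cdots\eta_{e_0}.
\]

\begin{lemma}\label{spread}
On the tree, with an infinite sequence of independent sets $F_\ell$, the variables $X_h$ converge in $L^2$ to a limit $X$ of mean one. On the random graph,
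$N^{-1}\|x^*/(a_k\Lambda)-X_h\|^2\to0$ in probability.
\end{lemma}

\begin{proof}
Passing from $h$ to $h+1$ multiplies each term by an independent factor of mean one. So $X_h$ is a martingale of mean one. At most $d^{2\Delta-s}$ pairs of walks share exactly the edges $e_{-s},\dots,e_0$. Both are admissible with probability at most $\omega^{s-2\Delta}$, and the product of their signs has mean at most $\theta^{2(\Delta-s-1)}$. Therefore
\[
\E X_h^2\le\theta^{-2}\sum_{s\ge0}(\omega/\kappa)^s,
\]
which proves the first statement.

Let $\Phi$ be the linearisation of stage 2. The vector $\Phi\one/\Lambda$ is obtained from $X_h$ by omitting the walks that meet a coloured check after their first edge. On the tree, given that two walks are admissible, the first is omitted with probability $O(k\delta\Delta)=o(1)$. All pair terms have nonnegative means, so the omitted part has second moment $o(1)$. Lemma~\ref{local} gives $\|\Phi\one/\Lambda-X_h\|^2=o(N)$ whp. It also gives $\|\Phi\|_F^2=O(N\Lambda)$.

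By (\ref{perm}) and Lemma~\ref{align}, the conditional mean of $\|\Phi(\pi_kx^k-a_k\one)\|^2$ is $O(a_k^2N\Lambda)=o(a_k^2N\Lambda^2)$. The error (\ref{cubic}) is $o(\|x^k\|)=o(|a_k|\sqrt N)$. These three estimates prove the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\sigma^2=\E X^2$. As $u_0\to\infty$, we have $u_0\E\psi(X/\sigma)\to1/\sigma$. Fix $u_0\ge2$ such that $q=\E\psi(X/\sigma)$ is positive. Then $q\le1/2$.

The decoder commutes in law with $x\mapsto-x$, so we may assume $a_k>0$. Lemmas~\ref{local} and~\ref{spread} give $r^*/(a_k\Lambda)\to\sigma$. Since $\psi$ is Lipschitz, the rounding of $x^*/r^*$ can be coupled to that of $X_h/\sigma$ so that they differ on $o(N)$ edges. After $\tau$ sweeps this changes only $o(N)$ decisions.

With $X_h/\sigma$ in place of $x^*/r^*$, each decision is a local function, and Lemma~\ref{local} applies. On the tree, a decision uses initial messages only at the boundedly many leaves of its computation tree. The message at a leaf $e$ depends only on the check of $e$ and on the subtree behind it. These messages are therefore independent of each other and of the noise used inside the computation tree. Each equals $+q$ with probability $\frac12(1+\E\psi(X_h/\sigma))$, which tends to $(1+q)/2$. Hence $m\to m_\tau(q)$.
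\end{proof}

\bigskip
We now turn to the lower bound. We first bound a weighted count of the walks that a small circuit can use. We then transfer this bound to the linearised circuit with its fixed noise, and finally control the nonlinear terms. The \emph{rank} of a connected graph is its number of edges minus its number of vertices plus one.

\begin{lemma}\label{key}
For every fixed $\alpha$, the following hold whp.
\begin{enumerate}
\item[(a)] A connected subgraph of $\Gamma$ with $\ell\le\alpha\ln N$ edges and rank $s$ has $\ell\ge(s-\frac32)\log_dN$.
\item[(b)] Connected subgraphs of the Tanner graph with at most $\alpha\ln N$ edges have bounded rank.
\item[(c)] For every $\ell\le\log_dN$, there are at most $d^\ell\ln^2N$ cycles of length $\ell$ in $\Gamma$.
\item[(d)] All adjacency eigenvalues of $\Gamma$ except the largest have modulus at most $2\sqrt d+o(1)$.
\end{enumerate}
\end{lemma}

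\begin{proof}
Part (d) is Friedman's theorem~\cite{Friedman}. The other parts are first-moment estimates in the configuration model. A violation of (a) contains a violation of bounded rank $s\ge2$ and minimum degree at least two. There are $(\ln N)^{O(1)}$ such shapes, and each has $O(d^\ell N^{1-s})=O(N^{-1/2})$ expected copies. In (b) the expected number of subgraphs of minimum degree two and fixed rank $s$ is $N^{O(\alpha)+1-s}$, which tends to zero for a large constant $s$. In (c) the expected number of cycles is $O(d^\ell/\ell)$.
\end{proof}

Fix a key with these properties, for an $\alpha$ large enough for the finitely many uses below. Fix also a circuit with at most $cN\ln N$ gates, where $c\le1$.

Cut the gate sequence into consecutive blocks of at most $\varepsilon_0N$ gates, using as few blocks as possible. Let $\Gamma_1,\Gamma_2,\dots$ be the subgraphs of $\Gamma$ formed by the $x$-labels in these blocks. Call a walk \emph{scheduled} if it, or its reverse, is a concatenation of possibly empty walks in $\Gamma_1,\Gamma_2,\dots$, in this order. Any portion of a scheduled walk is scheduled. Define the symmetric matrix
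\[
G_z(i,j)=\sum_{P\text{ scheduled from }i\text{ to }j}z^{|P|},
\]
where $|P|$ is the number of steps. The empty walk is included, so the entries of $G_z^s$ increase with $s$.

\begin{lemma}\label{green}
For each $z_1<d^{-1/2}$ there is $\varepsilon_0>0$ such that $\|G_z\|\le O(1)\,N^{O(c)}$ for all $z\le z_1$. The implied constants do not depend on $c$ or on the circuit.
\end{lemma}

\begin{proof}
The matrix counting all walks of length $\ell$ in $\Gamma$ is a polynomial in the adjacency matrix. This polynomial is a standard combination of Chebyshev polynomials, bounded by $(\ell+1)d^{\ell/2}$ on $[-2\sqrt d,2\sqrt d]$. For fixed $\ell$, part (d) shows that the matrix equals $Cd^{\ell-1}\one\one^T/N$ up to an error of norm at most $2(\ell+1)d^{\ell/2}$. Its restriction to any $2\varepsilon_0N$ vertices thus has norm at most
\[
2\varepsilon_0Cd^{\ell-1}+2(\ell+1)d^{\ell/2}\le\tfrac12z_1^{-\ell},
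\]
if we choose first $\ell$ large and then $\varepsilon_0$ small.

Cutting walks into pieces of length $\ell$ now shows that the matrix summing $z^{|P|}$ over all walks in one block has bounded norm. Entrywise, $G_z$ is at most the product of these matrices plus its transpose. There are $O(1+c\ln N)$ factors.
\end{proof}

A walk may travel to a cycle, go round it and return the way it came. The noise on the doubled stretch then cancels, so these excursions need their own estimate. Let $Z(i)$ be the sum of $z^{|P|}$ over scheduled walks that start at $i$ and go once round a cycle through $i$.

\begin{lemma}\label{cycles}
For fixed $z<d^{-1/2}$, we have $\|Z\|\le(\ln N)^{O(1)}\|G_z\|$.
\end{lemma}

\begin{proof}
Let $\ell_1$ be the least integer with $z^{\ell_1}\le N^{-1/2}$. Then $\ell_1\le(1-\varepsilon_1)\log_dN$ for a constant $\varepsilon_1>0$.

Any two vertices are joined by $O(1)$ paths of length at most $\ell_1$. To see this, build the union of these paths from one of them, adding each time a portion of a path that raises the rank by one. After $s$ additions there are at most $(s+1)\ell_1$ edges, so (a) forces $s\le5/(2\varepsilon_1)$. A graph of rank $s$ has at most $2^s$ paths between two vertices.

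For $\ell\le\ell_1$, each vertex therefore lies on $O(1)$ cycles of length $\ell$. By (c), these cycles contribute to $Z$ a vector of squared norm $O(z^{2\ell}\ell d^\ell\ln^2N)=O(\ln^3N)$. A longer cycle consists of a scheduled walk followed by one of $O(1)$ closing paths of length $\ell_1$. All longer cycles together contribute at most $O(z^{\ell_1})G_z\one$, whose norm is $O(\|G_z\|)$.
\end{proof}

\begin{lemma}\label{diagram}
Fix $z<d^{-1/2}$, $\alpha_0>0$ and an integer $\nu\ge1$. There is an integer $s$, independent of $c$ and of the circuit, such that for all $i,j$
\[
\sum_{P_1,\dots,P_{2\nu}}\ \prod_\mu z^{\lceil n_\mu/2\rceil}\le(\|G_z\|\ln N)^s\,\bigl(G_z^s(i,j)\bigr)^\nu .
\]
The sum is over scheduled walks from $i$ to $j$ of length at most $\alpha_0\ln N$, and $n_\mu$ is the total number of times they use the edge $\mu$.
\end{lemma}

\begin{proof}
The union $H$ of the walks has $O(\ln N)$ edges, and so has bounded rank by (a).

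First, a given $H$ arises from only $(\ln N)^{O(1)}$ tuples. Three walks with common ends and length at most $\frac17\log_dN$ span at most one cycle, by (a). In such a graph a walk is determined by its ends, its length and its direction round the cycle. So at most two walks of any given length up to $\frac17\log_dN$ join two vertices. Each $P_a$ is thus specified by its length, $O(1)$ vertices of $H$ and $O(1)$ binary choices.

Next, give the edge $\mu$ capacity $\lceil n_\mu/2\rceil$. If $i\ne j$, every cut separating them is crossed by all $2\nu$ walks, and so has capacity at least $\nu$. By the integer max-flow theorem, $H$ contains paths $R_1,\dots,R_\nu$ from $i$ to $j$ that together respect the capacities. If $i=j$, take these paths empty. With $H_0=\bigcup_aR_a$,
\begin{equation}\label{flow}
\prod_\mu z^{\lceil n_\mu/2\rceil}\le z^{|R_1|+\dots+|R_\nu|}\;z^{|H\setminus H_0|},
\end{equation}
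where the last exponent counts edges.

Only $i$ and $j$ can be leaves of $H$. Cutting $H$ at $i$, at $j$ and at its vertices of degree at least three therefore leaves boundedly many segments. A walk that enters a segment cannot stop or turn inside it, so every segment is scheduled. Each $R_a$ is thus a concatenation of boundedly many scheduled walks. For large $s$, the first factor in (\ref{flow}) sums to at most $(G_z^s(i,j))^\nu$.

Finally, fix $H_0$ and rebuild $H$ from it. Take a walk $P_a$ that leaves the current subgraph. Follow it from its first new edge until it first meets either that subgraph or an earlier vertex of the same excursion. This must happen, since $P_a$ ends at $j$. Adding the excursion raises the rank by one, so there are boundedly many additions. Its edges are new and distinct. The excursions that return to the subgraph have total $z$-weight $O(\ln^2N)\|G_z\|$. The others consist of a path followed by a cycle, and have total weight at most
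\[
O(\ln N)\,\|G_zZ\|_\infty\le O(\ln N)\,\|G_z\|\,\|Z\| .
\]
By Lemma~\ref{cycles}, the second factor in (\ref{flow}) sums to $(\|G_z\|\ln N)^{O(1)}$.
\end{proof}

We can now treat the linearised circuit. Define a matrix $U$ on the $x$-gates by $U_{gg'}=\theta\eta_\mu$ if $g'$ is an argument of $g$, where $\mu$ is the check of $g$, and by $U_{gg'}=0$ otherwise. It is nilpotent. Put $T=(I-U)^{-1}$.

\begin{lemma}\label{linear}
Suppose $d\theta^4<1$. There are $\gamma>0$ and $c>0$ such that, with $\epsilon=\gamma/10$, every circuit with at most $cN\ln N$ gates has a nonnegative $N\times N$ matrix $W$ satisfying
\[
\|W\|\le N^{2\epsilon},\qquad\|W\one\|_\infty\le N^{1/2-\gamma+2\epsilon},
\]
and the following. Whp over the noise, for all $i,j$ and every $x$-gate $g$ with head $i$,
\begin{equation}\label{rows}
\sum_{g'\text{ with head }j}T_{gg'}^2\le W(i,j).
\end{equation}
\end{lemma}

\begin{proof}
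We choose the constants in the following order. Put $z=\theta^2$, and fix $z_1\in(z,d^{-1/2})$ with its $\varepsilon_0$ from Lemma~\ref{green}. Let
\[
\gamma=\min\Bigl\{\frac14,\ \frac{\ln(z_1/z)}{2\ln d}\Bigr\},\qquad\nu=\lceil4/\epsilon\rceil .
\]
Choose $\alpha_0$ so that $\ell_0=\lfloor\alpha_0\ln N\rfloor$ satisfies $(z/z_1)^{\ell_0}\le N^{-40}$. Take $s$ valid in Lemma~\ref{diagram} for both $(z,\nu)$ and $(z_1,1)$. Last, use Lemma~\ref{green} to choose $c$ so that $\|G_{z_1}\|^s\le N^{\epsilon/2}$.

A chain of gates from $g'$ to $g$ contributes $\theta^{|P|}\eta_P$ to $T_{gg'}$. Here $P$ is the walk formed by the labels after $g'$, and $\eta_P$ is the product of the signs along it. The walk is scheduled and joins the heads of $g'$ and $g$. Each gate has at most one argument with a given label. So, for fixed $g$, each walk comes from at most $d$ chains.

Take $2\nu$ walks as in Lemma~\ref{diagram}, and attach to their union all the noise bits of its checks. By (b), all but $O(1)$ of these incidences involve a bit that occurs only once. Each edge with odd $n_\mu$ therefore gains a further factor $\theta$ on averaging, up to an overall constant:
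\begin{equation}\label{noise}
0\le\E\prod_a\theta^{|P_a|}\eta_{P_a}\le O(1)\prod_\mu z^{\lceil n_\mu/2\rceil}.
\end{equation}

Let $T'=\sum_{\ell<\ell_0}U^\ell$, and let $V$ be the left side of (\ref{rows}) with $T'$ in place of $T$. Expanding $V^\nu$ and using (\ref{noise}) and Lemma~\ref{diagram} gives $\E V^\nu\le N^\epsilon(G_z^s(i,j))^\nu$. Hence $V\le\frac12N^\epsilon G_z^s(i,j)$ except with probability $O(N^{\epsilon-4})$. Whp this holds for all of the at most $N^2\ln N$ pairs $(g,j)$. In particular $\|T'\|_F^2\le N^3$.

Two walks of length $\ell_0$ have $\sum_\mu\lceil n_\mu/2\rceil\ge\ell_0$. So (\ref{noise}) and Lemma~\ref{diagram} for $(z_1,1)$ give $\E\|U^{\ell_0}\|_F^2\le N^3(z/z_1)^{\ell_0}\le N^{-37}$. Thus whp $\|U^{\ell_0}\|_F\le N^{-10}$. Since $T=T'(I-U^{\ell_0})^{-1}$, we obtain $\|T-T'\|_F\le N^{-8}$. This proves (\ref{rows}) with
\[
W=N^\epsilon G_z^s+N^{-8}\one\one^T,
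\]
which has norm at most $N^{2\epsilon}$.

It remains to bound the row sums. From a given vertex there are $O((\ell+1)^sd^\ell)$ concatenations of $s$ walks with total length $\ell$. As $zd<\sqrt d$, lengths up to $\frac12\log_dN$ contribute $N^{1/4+o(1)}$ to a row sum of $G_z^s$. Greater lengths contribute at most
\[
(z/z_1)^{\frac12\log_dN}\,\|G_{z_1}^s\one\|_\infty\le N^{-\gamma+1/2+\epsilon/2}.
\]
Since $\gamma\le1/4$, the bound on $\|W\one\|_\infty$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Write the values of the $x$-gates as $x=Ux+\rho$, so that $x=T\rho$. At an input gate $\rho_g=bs_g$. At any other gate $\rho_g$ is the nonlinear remainder.

Fix noise for which (\ref{rows}) holds. A row of $T$ with head $i$ has squared norm at most $(W\one)(i)$. There are at most $N\ln N$ inputs, so by the Cauchy--Schwarz inequality the mean of their contribution is at most $b\sqrt{(W\one)(i)\ln N}$ in absolute value. By Hoeffding's inequality and a union bound, whp their contribution to every gate with head $i$ is at most
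\[
Y_0(i)=2b\ln N\,\sqrt{(W\one)(i)} .
\]
We have $\|W\one\|_6\le\|W\one\|_2^{1/3}\|W\one\|_\infty^{2/3}\le N^{1/2-2\gamma/3+2\epsilon}$. Therefore $\|Y_0\|_{12}\le\beta$, where
\[
\beta^2=b^2N^{1/2-2\gamma/3+3\epsilon}.
\]

Let $Y(i)$ be the largest absolute value of an $x$-gate with head $i$ among the gates evaluated so far. We prove by induction along the circuit that $\|Y\|_{12}\le2\beta$.

Since $|u\oplus v|\le|u|+|v|$, a $y$-gate on the check $\{i,j\}$ is at most $d^2Y(i)Y(j)$ in absolute value, whatever its $y$-arguments. Now expand (\ref{bp}) at any non-input $x$-gate with head $j$, up to and including the next gate to be evaluated. Its remainder is at most
\[
D(j)=O(1)\max_{j'}Y(j')^3,
\]
where $j'$ ranges over the message bits within Tanner distance four of $j$. Degrees are bounded, so $\|D\|_4=O(\|Y\|_{12}^3)$.

By the Cauchy--Schwarz inequality and (\ref{rows}), the remainders contribute at most $\sqrt{N\ln N\,(WD^2)(i)}$ to a gate with head $i$, where $D^2$ is the entrywise square. Moreover
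\[
\bigl\|\sqrt{WD^2}\bigr\|_{12}^2=\|WD^2\|_6\le\|WD^2\|_2\le\|W\|\,\|D\|_4^2 .
\]
After the next gate, the vector of maxima $Y'$ therefore satisfies
\[
\|Y'\|_{12}\le\beta+N^{1/2+2\epsilon}\|Y\|_{12}^3 .
\]
Since $b\le N^{-1/2}$, we have $N^{1/2+2\epsilon}\beta^2\le N^{-2\gamma/3+5\epsilon}=N^{-\gamma/6}$, and the induction closes. Every $x$-gate is thus at most $2\beta=o(N^{1/4}b)$ in absolute value, and every $y$-gate is $O(\beta^2)$.
\end{proof}

\bigskip
It remains to place $p_*$ relative to the spinodal point. On the tree, with the initial condition defining $m_\tau(q)$, the messages are exact posterior magnetisations. We use the standard properties of their Bhattacharyya parameter $\mathcal B(x)=\E\sqrt{1-x^2}$~\cite{RU}. It bounds the error probability and is multiplicative under $\oplus$. At a check, $1-\mathcal B$ of the output is at least the product of the values $1-\mathcal B$ of the inputs.

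\begin{proof}[Proof of Theorem~\ref{inside}]
Let $L=2$, $d\ge16$ and $z_0=\sqrt{1-t^2}$. At $p=p_*$ we have $d=(1-z_0^2)^{-4}$, so $z_0\ge1/\sqrt2$. The function $(1-z^2)(1+z)$ decreases for $z>1/3$, and hence
\[
d(1-z_0)^2=\bigl((1-z_0^2)(1+z_0)\bigr)^{-2}>1.37 .
\]
It therefore suffices to treat every $p$ with $1-z_0\ge w$, where $w=\sqrt{1.36/d}<0.3$. For such $p$ we have $\kappa=d(1-z_0^2)^2\ge dw^2>1$.

Put $u=1-\mathcal B(\hat x)$ and $v=1-\mathcal B(\hat y)$. One sweep gives
\[
1-u'\le(1-uv^2)^d,\qquad 1-v'\le(1-w)(1-u^2v).
\]
Initially $u>0$, and $v\ge w$ at all times. Since $dw^2>1$, the sequence $u$ stays bounded away from zero. From now on let $u$ and $v$ denote the lower limits. They satisfy
\[
1-u\le(1-uv^2)^d,\qquad v\ge\frac{w}{1-(1-w)u^2}.
\]
Suppose $u<1$. Then
\[
\frac{-\ln(1-u)}{u}\ge dv^2\ge\frac{1.36}{(1-0.7u^2)^2}.
\]
Both outer expressions increase with $u$. At $u=0.45,\ 0.7,\ 0.94$ the left one is below $1.33,\ 1.73,\ 3$. At $u=0,\ 0.45,\ 0.7$ the right one is at least $1.36,\ 1.84,\ 3.15$. Hence $f=1-u<0.06$. Also $v\ge w/(w+2f)$.

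If $f\ge w/10$, then $(w+2f)^2\le0.42\cdot12f$. This gives $\ln(1/f)\ge duv^2\ge1/(4f)$, which is false for $f<0.06$. If $f<w/10$, then $1-uv^2\le5f/w<1/2$. This gives $f\le(5f/w)2^{1-d}$, that is $w2^{d-1}\le5$, which is false for $d\ge16$. Thus $u=1$, and $m_\tau(q)\to1$.
\end{proof}

\bigskip
A comparison with earlier bounds shows the following. 1) For $p<\min(p_*,p_s)$, the logarithm in the decoding cost of~\cite{SKM} can be removed at any fixed accuracy. 2) For $p_*<p<p_s$, their order $N\log N$ is attained and is optimal among BP-started decoders. 3) For $L=1$, the problem is that of recovering spins from independently flipped edge signs on a random regular graph. Theorem~\ref{upper} with $\tau=0$ then gives a positive overlap in linear time whenever $(C-1)(1-2p)^4>1$.

The results have three limitations. 1) The operation count covers the solution of (\ref{data}) to overlap $1-\varepsilon$. It includes neither the removal of the last errors nor the final multiplication by the inverse of the dense scrambling matrix of the cryptosystem. 2) Theorem~\ref{lower} bounds the growth of BP messages, and is not a lower bound for all algorithms. It does not cover inputs of order one, schedules that react to the received word, or decoders that read the signs of messages which have not yet grown. 3) The statements are asymptotic, and we make no claim of a speed-up at practical block lengths.

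We have shown that the cost of leaving the paramagnetic solution changes from $N$ to $N\log N$ at $d\theta^4=1$, strictly inside the region $d\theta^2>1$ where that solution is unstable. Questions left open include the cost at $p=p_*$, the position of $p_*$ relative to $p_s$ for $L=2$ and $C<17$, and whether a decoder of another kind can work in linear time beyond $p_*$.

\end{document}
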